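# The effective bound in single-stage DEA models: Is linear programming duality enough?

Claude

*Autonomous unpublished manuscript*

## Abstract

A single-stage DEA model combines a radial improvement factor with the sum of slacks, weighted by a constant epsilon. Podinovski and Bouzdine-Chameeva (2017) showed that this model has the same solutions as the two-stage procedure if and only if the positive epsilon lies strictly below a bound computed by a linear program. Their proof relies on the sensitivity analysis of a parametric program. We give a short proof whose only external ingredient is the duality theorem of linear programming. An optimal solution of the program defining the bound limits the slack that can be gained by giving up radial improvement, and an optimal solution of its dual shows that this limit is attained. We keep the original assumptions: the data are nonnegative, and the observed input vectors and both vectors of the evaluated unit are nonzero. The proof covers both orientations, under constant and variable returns to scale.

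*Keywords:* data envelopment analysis, effective bound, linear programming duality

## 1. Introduction

In data envelopment analysis (DEA), a decision making unit (DMU) is commonly evaluated under constant (CRS) or variable (VRS) returns to scale (Charnes et al. 1978, Banker et al. 1984). The usual procedure first optimizes a radial factor and then, with this factor fixed, maximizes the sum of slacks. The single-stage alternative merges the two objectives by giving the slacks a small weight $\epsilon>0$.

Ali and Seiford (1993) documented the difficulties of choosing this weight, and Mehrabian et al. (2000) determined values for which the single-stage program has a finite optimum. Podinovski and Bouzdine-Chameeva (2017) identified the values for which it is equivalent to the two-stage procedure. By their main theorem, these form the open interval $(0,1/\varphi_o)$, where $\varphi_o$ is the optimum value of an auxiliary linear program.

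Their proof perturbs the second-stage program and studies the resulting optimal value function. It determines the domain of this function, and takes its concavity, its piecewise linearity and a formula for its one-sided derivative from Roos et al. (2005, Theorems IV.48, IV.50 and IV.62). Values of $\epsilon$ below, above and at the bound are then treated separately. Altogether, the argument passes through three lemmas and two propositions.

The closest general results concern exact regularization. Mangasarian and Meyer (1979) and Friedlander and Tseng (2007) relate the admissible weights of a secondary objective to the inverse of a Lagrange multiplier of the second-stage problem; see also Friedlander et al. (2025). The upper estimate in our proof is the linear case of their multiplier argument. That argument does not by itself exclude the endpoint of the interval, because in convex problems the endpoint may be admissible.¹ A further fact specific to linear programs is needed, such as piecewise linearity or the strict complementarity theorem of Goldman and Tucker (1956).

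In this paper we replace all such facts by one explicit linear combination of two vectors. It produces a feasible solution that rules out every $\epsilon\ge 1/\varphi_o$ at once, including the endpoint and the values for which the program is unbounded. No value function, derivative or description of vertices is required. The device of dualizing a program over an optimal face and combining its solution with a known optimal solution comes from standard proofs of strict complementarity (see, e.g., Schrijver 1986, Section 7.9). It is also related to the transformation of Charnes and Cooper (1962). Our contribution is the resulting direct proof, and the theorems themselves are due to Podinovski and Bouzdine-Chameeva (2017).

¹ For example, $\alpha=0$ is the unique maximizer of $-\alpha+\epsilon(\alpha-\alpha^2)$ over $\alpha\ge0$ for every $\epsilon\in(0,1]$, and is not a maximizer for $\epsilon>1$.

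## 2. Preliminaries

Consider observed DMUs $(X_j,Y_j)\in\mathbb R^m_+\times\mathbb R^s_+$, $j=1,\dots,n$, with $X_j\ne\mathbf 0$ for all $j$. Their input and output vectors are the columns of matrices $\bar X$ and $\bar Y$. Technology $\mathcal T_{\rm CRS}$ consists of all nonnegative pairs $(X,Y)$ such that $\bar X\lambda\le X$ and $\bar Y\lambda\ge Y$ for some $\lambda\ge\mathbf 0$. For $\mathcal T_{\rm VRS}$, we also require $\mathbf 1^\top\lambda=1$. Here $\mathbf 0$ and $\mathbf 1$ are vectors of zeros and ones.

Throughout, the evaluated DMU $(X_o,Y_o)$ is any element of the relevant technology, observed or not, with $X_o\ne\mathbf 0$ and $Y_o\neq\mathbf 0$.

The only result we use without proof is the following (Schrijver 1986, Section 7.4).

**Duality theorem.** *If a linear program is feasible and its objective function is bounded in the direction of optimization, then the program and its dual both have optimal solutions, and their optimum values are equal.*

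## 3. The bound for the output-oriented CRS model

### 3.1. Solution in two stages

The first stage solves

$$
\eta^*=\max\{\eta \mid \bar X\lambda+S_X=X_o,\ \ -\bar Y\lambda+S_Y=-\eta Y_o,\ \ \lambda,S_X,S_Y\ge\mathbf 0,\ \eta\in\mathbb R\}, \tag{1}
$$

and the second stage solves

$$
\sigma^*=\max\{\mathbf 1^\top S_X+\mathbf 1^\top S_Y \mid \text{the constraints of (1) with } \eta=\eta^*\}. \tag{2}
$$

Both maxima are attained. Indeed, (1) is feasible with $\eta=1$. The feasible $\lambda$ are bounded because all $X_j\neq\mathbf 0$, and then $\eta$ is bounded above because $Y_o\ne\mathbf 0$. Once $\eta$ is fixed, the slacks are bounded too.

### 3.2. Solution in a single stage

For $\epsilon>0$, the single-stage program is

$$
\max\{\eta+\epsilon(\mathbf 1^\top S_X+\mathbf 1^\top S_Y) \mid \text{the constraints of (1)}\}. \tag{3}
$$

**Definition 1.** A value $\epsilon>0$ is *effective* for DMU $(X_o,Y_o)$ if program (3) has an optimal solution and all its optimal solutions satisfy $\eta=\eta^*$.

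### 3.3. Identifying the effective values

The auxiliary program is

$$
\begin{aligned}
\varphi_o=\min\quad & Y_o^\top u\\
\text{subject to}\quad & X_o^\top v-\eta^*Y_o^\top u=\sigma^*,\\
&\bar X^\top v-\bar Y^\top u\ge\mathbf 0,\\
&u,v\ge\mathbf 1 .
\end{aligned} \tag{4}
$$

The next statement comprises Theorem 1 and Proposition 2 of Podinovski and Bouzdine-Chameeva (2017).

**Theorem 1.** *Let $(X_o,Y_o)\in\mathcal T_{\rm CRS}$, under the assumptions of Section 2. Then program (4) has an optimal solution, and $\varphi_o\ge Y_o^\top\mathbf 1>0$. A value $\epsilon>0$ is effective if and only if $\epsilon<1/\varphi_o$.*

All proofs are in Appendix A.

The number $1/\varphi_o$ is called the *effective bound*. The proof shows that $\varphi_o$ is the largest gain in total slack per unit of reduction of $\eta$ below $\eta^*$, and that this rate is attained. It also gives the following description of optimal solutions, which contains Propositions 1, 3 and 4 of the same paper.

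**Corollary 1.** *Under the assumptions of Theorem 1:*

*(i) If $0<\epsilon<1/\varphi_o$, the optimal solutions of (3) are exactly those of (2), taken with $\eta=\eta^*$.*

*(ii) If $\epsilon=1/\varphi_o$, these solutions remain optimal. In addition, for every sufficiently small $\alpha>0$, program (3) has an optimal solution with $\eta=\eta^*-\alpha$.*

*(iii) If $\epsilon>1/\varphi_o$, every optimal solution of (3), if any exist, has $\eta<\eta^*$.*

## 4. The bound for the input-oriented CRS model

In the input orientation, the first stage solves

$$
\theta^*=\min\{\theta \mid \bar X\lambda+S_X=\theta X_o,\ \ -\bar Y\lambda+S_Y=-Y_o,\ \ \lambda,S_X,S_Y\ge\mathbf 0,\ \theta\in\mathbb R\}. \tag{5}
$$

Let $\tau^*$ be the maximum sum of slacks for $\theta=\theta^*$. Both optima are attained: $\theta=1$ is feasible, $X_o\ne\mathbf 0$ forces $\theta\ge0$, and fixing $\theta$ bounds all other variables.

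The single-stage program minimizes $\theta-\epsilon(\mathbf 1^\top S_X+\mathbf 1^\top S_Y)$ under the constraints of (5). A value $\epsilon>0$ is effective if this program has an optimal solution and all its optimal solutions satisfy $\theta=\theta^*$. The auxiliary program becomes

$$
\tilde\varphi_o=\min\{X_o^\top v \mid \theta^*X_o^\top v-Y_o^\top u=\tau^*,\ \ \bar X^\top v-\bar Y^\top u\ge\mathbf 0,\ \ u,v\ge\mathbf 1\}. \tag{6}
$$

**Theorem 2.** *Let $(X_o,Y_o)\in\mathcal T_{\rm CRS}$, under the assumptions of Section 2. Then program (6) has an optimal solution, and $\tilde\varphi_o\ge X_o^\top\mathbf 1>0$. A value $\epsilon>0$ is effective in the input orientation if and only if $\epsilon<1/\tilde\varphi_o$.*

## 5. The bounds for the VRS models

Under VRS, the equality $\mathbf 1^\top\lambda=1$ is added to the first-stage, second-stage and single-stage programs. The values $\eta^*,\sigma^*,\theta^*,\tau^*$ now refer to these modified programs, and are attained for the same reasons as before.

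Programs (4) and (6) acquire a sign-free variable $\omega$. It is added to the left-hand side of their equality constraint, and the inequality $\bar X^\top v-\bar Y^\top u\ge\mathbf 0$ becomes $\bar X^\top v-\bar Y^\top u+\omega\mathbf 1\ge\mathbf 0$.

**Theorem 3.** *Let $(X_o,Y_o)\in\mathcal T_{\rm VRS}$, under the assumptions of Section 2. Then the conclusions of Theorems 1 and 2 hold for the modified programs.*

## 6. Examples

The first example displays the solution constructed in the proof. The second concerns the comparison of the CRS and VRS bounds.

**Example 1.** Following Example 1 of Podinovski and Bouzdine-Chameeva (2017), take the CRS technology with one input and two outputs generated by $A=(1;3,6)$, $B=(1;5,5)$ and $C=(1;6,1)$. For DMU $A$ we have $\eta^*=1$ and $\sigma^*=0$.

The weights $v=15$, $u=(1,2)$ are feasible in (4) and have value 15. The dual of (4), stated as (A.2) below, attains the same value at $t=6$ and the vector $y$ with components $\lambda=(0,6,0)$, $S_X=0$, $S_Y=(15,0)$. Hence $\varphi_o=15$. Formula (A.4) gives the feasible solutions

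$$
\eta=1-\alpha,\quad \lambda=(1-6\alpha,\,6\alpha,\,0),\quad S_X=0,\quad S_Y=(15\alpha,0),\qquad 0<\alpha\le 1/6 .
$$

They move the target from $A$ towards $B$ and give the objective function of (3) the value $1+(15\epsilon-1)\alpha$. They therefore match or improve on the two-stage solution exactly when $\epsilon\ge1/15$.

**Example 2.** Take two observed DMUs, $(1;1)$ and $(4;2)$, and evaluate the second in the output orientation. Under CRS, $\eta^*=2$ and $\sigma^*=0$. Program (4) minimizes $2u$ subject to $u=v\ge1$, so the effective bound is $1/2$. Under VRS, $\eta^*=1$ and $\sigma^*=0$. Substituting $\omega=2u-4v$ leaves the constraints $u\ge3v$ and $v\ge1$, so the bound is $1/6$.

Thus the CRS bound can exceed the VRS bound. Proposition 7 of Podinovski and Bouzdine-Chameeva (2017), which states that it cannot, needs an additional assumption. Its proof is valid when the first-stage and second-stage optimum values are the same in both technologies. Theorems 1–3 do not depend on that proposition.

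## 7. Conclusion

Under the assumptions of Section 2, the effective values in all four radial models can be read off from the auxiliary program and its dual. The former shows that all positive values below the bound are effective, and the latter shows that no others are. The duality theorem is the only tool needed. An instance of it is already contained in the statement of Theorem 1, since feasibility of (4) says precisely that the dual of (2) attains the value $\sigma^*$.

## Appendix A. Proofs

**Proof of Theorem 1.** Put $\alpha=\eta^*-\eta$. Form the column vectors $z=(\lambda,S_X,S_Y)$, $c=(\mathbf 0,\mathbf 1,\mathbf 1)$ and $w=(v,u)$, and let

$$
M=\begin{pmatrix}\bar X&I&0\\-\bar Y&0&I\end{pmatrix},\qquad
b=\begin{pmatrix}X_o\\-\eta^*Y_o\end{pmatrix},\qquad
d=\begin{pmatrix}\mathbf 0\\Y_o\end{pmatrix}.
$$

After subtracting the constant $\eta^*+\epsilon\sigma^*$ from its objective function, program (3) reads

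$$
\max\ \ g(\alpha,z)=\epsilon(c^\top z-\sigma^*)-\alpha\quad\text{subject to}\quad Mz=b+\alpha d,\ \ z\ge\mathbf 0. \tag{A.1}
$$

By the definition of $\eta^*$, every feasible solution has $\alpha\ge0$. Let $z^*$ be optimal in (2). Then $Mz^*=b$ and $c^\top z^*=\sigma^*$, so $(0,z^*)$ is feasible and $g(0,z^*)=0$.

Program (4) reads $\min\{d^\top w\mid M^\top w\ge c,\ b^\top w=\sigma^*\}$. It is feasible because the dual of (2), namely $\min\{b^\top w\mid M^\top w\ge c\}$, attains the value $\sigma^*$. Its objective function is at least $Y_o^\top\mathbf 1>0$ because $u\ge\mathbf 1$. By the duality theorem, (4) has an optimal solution $w$, and its dual

$$
\varphi_o=\max\{c^\top y-t\sigma^*\mid My=d+tb,\ \ y\ge\mathbf 0,\ t\in\mathbb R\} \tag{A.2}
$$

has an optimal solution $(y,t)$.

*Let $\epsilon\varphi_o<1$.* Every feasible $(\alpha,z)$ satisfies $c^\top z\le w^\top Mz=\sigma^*+\alpha\varphi_o$, and hence

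$$
g(\alpha,z)\le(\epsilon\varphi_o-1)\alpha. \tag{A.3}
$$

The right-hand side is zero for $\alpha=0$ and negative for $\alpha>0$. Thus $(0,z^*)$ is optimal and no solution with $\alpha>0$ is optimal, so $\epsilon$ is effective.

*Let $\epsilon\varphi_o\ge1$.* Choose any $\alpha>0$ with $\alpha t\le1$, and set

$$
z_\alpha=(1-\alpha t)z^*+\alpha y\ \ge\ \mathbf 0. \tag{A.4}
$$

By (A.2),

$$
\begin{aligned}
Mz_\alpha&=(1-\alpha t)b+\alpha(d+tb)=b+\alpha d,\\
c^\top z_\alpha&=(1-\alpha t)\sigma^*+\alpha(\varphi_o+t\sigma^*)=\sigma^*+\alpha\varphi_o .
\end{aligned}
$$

Therefore $(\alpha,z_\alpha)$ is feasible, and $g(\alpha,z_\alpha)=(\epsilon\varphi_o-1)\alpha\ge0$. On the other hand, every feasible solution of the form $(0,z)$ has $g(0,z)\le0$, by the definition of $\sigma^*$. If one of these is optimal, then so is $(\alpha,z_\alpha)$. Hence $\epsilon$ is not effective. $\square$

**Proof of Corollary 1.** The derivation of (A.3) is valid for every $\epsilon>0$. Hence, if $\epsilon\varphi_o\le1$, the optimum value of (A.1) is zero, and a feasible $(0,z)$ is optimal exactly when $c^\top z=\sigma^*$. Together with Theorem 1, this gives (i) and the first claim of (ii). If $\epsilon\varphi_o=1$, then $g(\alpha,z_\alpha)=0$ for all $0<\alpha\le1/(1+|t|)$, which completes (ii). If $\epsilon\varphi_o>1$, then $g(\alpha,z_\alpha)>0$ for these $\alpha$, so no solution $(0,z)$ is optimal. This gives (iii). $\square$

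**Proof of Theorem 2.** Keep $M$, $c$, $z$ and $w$, and put

$$
\alpha=\theta-\theta^*,\qquad b=(\theta^*X_o,\,-Y_o),\qquad d=(X_o,\,\mathbf 0),
$$

writing $\tau^*$ in place of $\sigma^*$. The constraints of (5) become those of (A.1), and they imply $\alpha\ge0$. The single-stage objective function equals $\theta^*-\epsilon\tau^*-g(\alpha,z)$, so minimizing it means maximizing $g$. Program (6) becomes $\min\{d^\top w\mid M^\top w\ge c,\ b^\top w=\tau^*\}$, whose objective function is at least $X_o^\top\mathbf 1>0$. The proof of Theorem 1 now applies unchanged. $\square$

**Proof of Theorem 3.** In either orientation, append the row $(\mathbf 1^\top,\mathbf 0^\top,\mathbf 0^\top)$ to $M$, the entry $1$ to $b$, the entry $0$ to $d$, and the variable $\omega$ to $w$. The new equality in (A.1) is $\mathbf 1^\top\lambda=1$, and the constraints on $w$ become those described in Section 5. The objective function $d^\top w$ and its positive lower bound are unaffected, so the same proof applies. $\square$
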